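# A Short Proof of Strong Convergence for the Generalized Split Common Fixed Point Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Zhang's strong convergence theorems for a viscosity algorithm in Hilbert space. The operators form two sequences of nonexpansive maps satisfying the condition (Z), the solution set is nonempty, the viscosity weights tend to zero and have divergent sum, and the two relaxation parameters eventually stay away from 0 and 1. We show that every ball centered at the expected limit is mapped into itself by all sufficiently late steps of the algorithm. Convergence then follows by comparing two orbits. The proof needs no lemma on real sequences and no preliminary bound on the iterates. It also does without two of the original hypotheses, the condition (R) and $\lambda_{n+1}-\lambda_n\to0$.

## 1. Introduction

Consider a bounded linear operator $A:H_1\to H_2$ between real Hilbert spaces. The split feasibility problem of Censor and Elfving [1] asks for a point satisfying

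$$x^*\in C,\qquad Ax^*\in Q, \tag{1.1}$$

where $C\subset H_1$ and $Q\subset H_2$ are closed and convex. Censor and Segal [2] replaced these sets by the common fixed point sets of finitely many operators, and Wang and Xu [3] treated the resulting problem by a cyclic algorithm. With one operator in each space, it reads

$$x^*\in\operatorname{Fix}(U),\qquad Ax^*\in\operatorname{Fix}(T). \tag{1.2}$$

Zhang [4] allowed countably many operators. This gives the generalized split common fixed point problem (GSCFPP)

$$x^*\in\bigcap_{n=1}^\infty\operatorname{Fix}(U_n),\qquad Ax^*\in\bigcap_{n=1}^\infty\operatorname{Fix}(T_n). \tag{1.3}$$

For nonexpansive operators, Zhang reduced (1.3) to a common fixed point problem for $U_n$ and $V_n=I-\gamma A^*(I-T_n)A$, and studied the following iteration of Halpern–Moudafi type [5, 6], in which $f$ is a contraction:

$$\begin{aligned}
y_n&=\lambda_nx_n+(1-\lambda_n)V_nx_n,\\
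x_{n+1}&=\alpha_nf(x_n)+\beta_nx_n+\gamma_nU_ny_n.
\end{aligned} \tag{1.4}$$

The main results, [4, Theorems 3.2 and 3.3], give conditions for its strong convergence. The proof has eight steps and quotes five lemmas, including those of Suzuki [7] and Xu [8]. Much of it is spent on showing that $x_{n+1}-x_n\to0$.

A shorter route is provided by the method of Maingé [9]. It was developed for sequences of operators by Aoyama, Kimura, and Kohsaka [10], Aoyama and Kohsaka [11], and Aoyama and Toyoda [12], whose results are the closest to ours. There one first bounds the iterates and derives a recursive inequality for $\|x_n-w\|^2$, where $w$ is the expected limit. One then runs a weak compactness argument twice, once with Maingé's lemma and once with Xu's. The two cases can be packed into a single lemma on real sequences, as in Saejung and Yotkaew [13], and are then handled in the proof of that lemma. This method already avoids assumptions linking consecutive operators, so we claim no novelty for removing them.

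Our contribution is a proof that dispenses with this analysis of the sequence $\|x_n-w\|$. Write (1.4) as $x_{n+1}=G_nx_n$. Under the hypotheses of Theorem 3.2 below, we prove a statement about the maps alone: for every closed ball $B$ of positive radius centered at $w$,

$$G_n(B)\subset B\quad\text{for all large } n. \tag{1.5}$$

This takes one weak compactness argument, applied to points that are bounded because they lie in $B$. By (1.5), an orbit started at $w$ late enough never leaves $B$. Every other orbit approaches that one, since the product of the Lipschitz constants of the $G_n$ tends to zero. Thus the boundedness step, the case distinction, and the lemmas of Suzuki, Xu, and Maingé all become unnecessary.

## 2. Preliminaries

Let $H$ be a real Hilbert space. The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence. An operator on $H$ is *nonexpansive* if it is $1$-Lipschitz, and is a *contraction with coefficient* $\rho\in[0,1)$ if it is $\rho$-Lipschitz.

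For a sequence of operators, put $\operatorname{Fix}(\{T_n\})=\bigcap_n\operatorname{Fix}(T_n)$. As in [4, 10], the sequence satisfies the *condition (Z)* if this set is nonempty and contains all weak cluster points of every bounded sequence $\{u_n\}$ with $u_n-T_nu_n\to0$. The *condition (R)*, which is assumed in [4] but not here, requires $T_{n+1}-T_n\to0$ uniformly on bounded sets.

Besides Banach's contraction principle, we use only the following textbook facts [14]. Bounded sequences in $H$ have weakly convergent subsequences. The fixed point set of a nonexpansive operator is closed and convex. The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, and

$$\langle x-P_Cx,\;p-P_Cx\rangle\le0\qquad(x\in H,\ p\in C). \tag{2.1}$$

Finally, if $a,b,c\ge0$ and $a+b+c=1$, then

$$\|ax+by+cz\|^2\le a\|x\|^2+b\|y\|^2+c\|z\|^2-bc\|y-z\|^2. \tag{2.2}$$

Indeed, expansion shows that the right side exceeds the left by $ab\|x-y\|^2+ac\|x-z\|^2$.

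## 3. Main Results

We begin with the reduction of (1.3) to a common fixed point problem, which is needed only for Theorem 3.3. The statement is due to Zhang [4]. Here all three of its parts are derived from one inequality.

**Lemma 3.1.** *Let $A:H_1\to H_2$ be bounded and linear, and let $\{T_n\}$ be nonexpansive operators on $H_2$ such that $\Gamma=A^{-1}(\operatorname{Fix}(\{T_n\}))\ne\emptyset$. Let $\gamma>0$ satisfy $\gamma\|A\|^2\le1$, and put $V_n=I-\gamma A^*(I-T_n)A$. Then each $V_n$ is nonexpansive and $\operatorname{Fix}(\{V_n\})=\Gamma$. If $\{T_n\}$ satisfies the condition (Z), so does $\{V_n\}$.*

*Proof.* For $x,y\in H_1$, put $d=(I-T_n)Ax-(I-T_n)Ay$. Nonexpansiveness of $T_n$ gives $\|A(x-y)-d\|\le\|A(x-y)\|$, that is,

$$\|d\|^2\le2\langle x-y,A^*d\rangle. \tag{3.1}$$

Hence $V_n$ is nonexpansive, because

$$\|V_nx-V_ny\|^2=\|x-y-\gamma A^*d\|^2\le\|x-y\|^2-\gamma(1-\gamma\|A\|^2)\|d\|^2.$$

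Now fix $y\in\Gamma$. Then $d=Ax-T_nAx$ and $\gamma A^*d=x-V_nx$, so (3.1) yields

$$\gamma\|Ax-T_nAx\|^2\le2\|x-y\|\,\|x-V_nx\|. \tag{3.2}$$

This shows that $\operatorname{Fix}(\{V_n\})\subset\Gamma$, and the reverse inclusion holds by the definition of $V_n$.

Finally, let $\{u_n\}$ be bounded, with $u_n-V_nu_n\to0$ and with weak cluster point $p$. Then $\{Au_n\}$ is bounded, has $Ap$ as a weak cluster point, and satisfies $Au_n-T_nAu_n\to0$ by (3.2). The condition (Z) for $\{T_n\}$ gives $p\in\Gamma$. $\square$

The next theorem is [4, Theorem 3.2] without the condition (R) and without the assumption $\lambda_{n+1}-\lambda_n\to0$.

**Theorem 3.2.** *Let $\{U_n\}$ and $\{V_n\}$ be sequences of nonexpansive operators on $H_1$, each satisfying the condition (Z), with $\Omega=\operatorname{Fix}(\{U_n\})\cap\operatorname{Fix}(\{V_n\})\ne\emptyset$. Let $f:H_1\to H_1$ be a contraction with coefficient $\rho\in[0,1)$, and let $\alpha_n,\beta_n,\gamma_n,\lambda_n\in[0,1]$ satisfy*

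- *(i) $\alpha_n+\beta_n+\gamma_n=1$ for all $n$;*
- *(ii) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*
- *(iii) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$;*
- *(iv) $0<\liminf_n\lambda_n\le\limsup_n\lambda_n<1$.*

*Then, for every $x_1\in H_1$, the sequence (1.4) converges strongly to the unique point $w\in\Omega$ with $w=P_\Omega f(w)$.*

*Proof.* The set $\Omega$ is closed and convex, and the contraction $P_\Omega f$ has a unique fixed point $w$. Move the origin to $w$, replacing each operator $S\in\{f,U_n,V_n\}$ by $S(\cdot+w)-w$. This preserves the hypotheses and the form of (1.4), so we may assume $w=0$. Then $U_n0=V_n0=0$, and (2.1) gives

$$\langle f(0),p\rangle\le0\qquad(p\in\Omega). \tag{3.3}$$

Put

$$\kappa=1-\rho,\qquad W_n=\lambda_nI+(1-\lambda_n)V_n,\qquad G_n=\alpha_nf+\beta_nI+\gamma_nU_nW_n.$$

Then $x_{n+1}=G_nx_n$. Since $U_nW_n$ is nonexpansive and fixes $0$,

$$G_n0=\alpha_nf(0),\qquad\|G_nx-G_ny\|\le(1-\kappa\alpha_n)\|x-y\|. \tag{3.4}$$

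*Step 1. For every $r>0$ there is $N$ such that $G_n$ maps the ball $\{x:\|x\|\le r\}$ into itself for all $n\ge N$.*

Suppose not. Then, for all $n$ in an infinite set $J$, there are points $u_n$ and $z_n=G_nu_n$ with

$$\|u_n\|\le r<\|z_n\|.$$

By (3.4), $\|z_n-\alpha_nf(0)\|\le(1-\kappa\alpha_n)\|u_n\|$. This forces $\alpha_n>0$, and the Cauchy–Schwarz inequality gives $\langle z_n-\alpha_nf(0),z_n\rangle\le(1-\kappa\alpha_n)\|z_n\|^2$. Therefore

$$\langle f(0),z_n\rangle\ge\kappa\|z_n\|^2>\kappa r^2\qquad(n\in J). \tag{3.5}$$

We contradict (3.3) by finding a weak cluster point of $\{z_n\}_{n\in J}$ in $\Omega$. Put $v_n=W_nu_n$ and $M=\|f(0)\|+r$, so that $\|f(u_n)\|\le M$. Two applications of (2.2), the first with $a=0$, give

$$\begin{aligned}
\|U_nv_n\|^2\le\|v_n\|^2&\le r^2-\lambda_n(1-\lambda_n)\|u_n-V_nu_n\|^2,\\
r^2<\|z_n\|^2&\le\alpha_nM^2+\beta_nr^2+\gamma_n\|U_nv_n\|^2-\beta_n\gamma_n\|u_n-U_nv_n\|^2.
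\end{aligned}$$

Substituting the first line into the second and using $\beta_n+\gamma_n\le1$, we obtain

$$\gamma_n\lambda_n(1-\lambda_n)\|u_n-V_nu_n\|^2+\beta_n\gamma_n\|u_n-U_nv_n\|^2\le\alpha_nM^2. \tag{3.6}$$

By (i)–(iv), the right side tends to zero and both coefficients on the left have positive lower limits. So $u_n-V_nu_n\to0$ and $u_n-U_nv_n\to0$ along $J$. Consequently, along $J$,

$$\begin{aligned}
v_n-u_n&=(1-\lambda_n)(V_nu_n-u_n)\to0,\\
z_n-u_n&=\alpha_n(f(u_n)-u_n)+\gamma_n(U_nv_n-u_n)\to0.
\end{aligned}$$

After shrinking $J$, we may thus assume that $u_n$, $v_n$, and $z_n$ converge weakly along $J$ to the same point $p$. Set $u_n=v_n=0$ for $n\notin J$. The full sequences are bounded and satisfy $u_n-V_nu_n\to0$ and $v_n-U_nv_n\to0$, so the two conditions (Z) give $p\in\Omega$. But (3.5) gives $\langle f(0),p\rangle\ge\kappa r^2>0$, contrary to (3.3).

*Step 2. The sequence $\{x_n\}$ converges strongly to $0$.*

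Given $r>0$, take $N$ from Step 1. Define $x'_N=0$ and $x'_{n+1}=G_nx'_n$ for $n\ge N$. Then $\|x'_n\|\le r$ for all $n\ge N$, and (3.4) gives

$$\|x_n\|\le r+\|x_n-x'_n\|\le r+\|x_N\|\prod_{k=N}^{n-1}(1-\kappa\alpha_k). \tag{3.7}$$

The product tends to zero because $\sum_k\alpha_k=\infty$. Hence $\limsup_n\|x_n\|\le r$ for every $r>0$. $\square$

The result for the GSCFPP, which contains [4, Theorem 3.3], now follows at once.

**Theorem 3.3.** *Let $A:H_1\to H_2$ be bounded and linear. Let $\{U_n\}$ and $\{T_n\}$ be sequences of nonexpansive operators on $H_1$ and $H_2$, respectively, each satisfying the condition (Z), and assume that the solution set $\Omega$ of (1.3) is nonempty. Let $f$ be a contraction on $H_1$, let $\gamma>0$ satisfy $\gamma\|A\|^2\le1$, and let $\alpha_n,\beta_n,\gamma_n,\lambda_n\in[0,1]$ satisfy (i)–(iv). Then, for every $x_1\in H_1$, the sequence defined by*

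$$\begin{aligned}
y_n&=x_n-\gamma(1-\lambda_n)A^*(I-T_n)Ax_n,\\
x_{n+1}&=\alpha_nf(x_n)+\beta_nx_n+\gamma_nU_ny_n
\end{aligned} \tag{3.8}$$

*converges strongly to the unique point $w\in\Omega$ with $w=P_\Omega f(w)$.*

*Proof.* With $V_n=I-\gamma A^*(I-T_n)A$, the iteration (3.8) is (1.4). Since $\Omega\neq\emptyset$, Lemma 3.1 applies. It shows that the $V_n$ are nonexpansive, that $\{V_n\}$ satisfies the condition (Z), and that $\Omega=\operatorname{Fix}(\{U_n\})\cap\operatorname{Fix}(\{V_n\})$. Apply Theorem 3.2. $\square$

Constant sequences of operators give the corresponding statement for (1.2), which contains [4, Corollary 3.4].

**Corollary 3.4.** *Let $A$, $f$, $\gamma$, and the parameter sequences be as in Theorem 3.3. Let $U$ and $T$ be nonexpansive operators on $H_1$ and $H_2$ for which the solution set $\Omega$ of (1.2) is nonempty. Then every sequence generated by (3.8) with $U_n=U$ and $T_n=T$ converges strongly to the unique point $w\in\Omega$ with $w=P_\Omega f(w)$.*

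*Proof.* Only the condition (Z) has to be checked. For a constant sequence this is the classical demiclosedness principle, whose proof we recall. Let $S$ be $U$ or $T$, and suppose that $u_n\rightharpoonup p$ and $u_n-Su_n\to0$. Since $\|u_n-Sp\|\le\|u_n-Su_n\|+\|u_n-p\|$, we have

$$\|p-Sp\|^2=\lim_{n\to\infty}\bigl(\|u_n-Sp\|^2-\|u_n-p\|^2\bigr)\le0.$$

Thus $Sp=p$, and Theorem 3.3 applies. $\square$

**Remark 3.5.** Several ingredients of the proof of Theorem 3.2 come from earlier work. Obtaining small residuals, and cancelling $\alpha_n$, at steps where the distance to $w$ increases is the idea of Maingé's method [9]; see also [10, Lemma 4.4]. Barros, Behling, Guigues, and Santos [15, Lemma 3.1] consider the indices at which a real sequence crosses a fixed level, in a study of Halpern's iteration in finite dimensions. Filling the gaps of a subsequence with a common fixed point in order to use (Z) appears in [10, Lemma 3.6]. Comparing two orbits is a standard way to change the initial point of Halpern's iteration [14], and Suzuki [16] used it to pass from that iteration to the viscosity method. What we have not seen elsewhere is the use of the invariance (1.5), proved for arbitrary points of a ball, to reduce the whole convergence proof to such a comparison.

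**Remark 3.6.** Step 2 uses the Lipschitz estimate (3.4) between two arbitrary points. The proof is therefore specific to nonexpansive operators, which is the setting of [4]. It does not recover the results of [10, 11] for relatively nonexpansive or quasinonexpansive operators.

## References

[1] Y. Censor and T. Elfving, "A multiprojection algorithm using Bregman projections in a product space," *Numerical Algorithms*, vol. 8, pp. 221–239, 1994.

[2] Y. Censor and A. Segal, "The split common fixed point problem for directed operators," *Journal of Convex Analysis*, vol. 16, pp. 587–600, 2009.

[3] F. Wang and H.-K. Xu, "Cyclic algorithms for split feasibility problems in Hilbert spaces," *Nonlinear Analysis*, vol. 74, pp. 4105–4111, 2011.

[4] C. Zhang, "Strong convergence theorems for the generalized split common fixed point problem," *Journal of Applied Mathematics*, vol. 2012, Article ID 575014, 13 pages, 2012.

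[5] B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, pp. 957–961, 1967.

[6] A. Moudafi, "Viscosity approximation methods for fixed-points problems," *Journal of Mathematical Analysis and Applications*, vol. 241, pp. 46–55, 2000.

[7] T. Suzuki, "Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals," *Journal of Mathematical Analysis and Applications*, vol. 305, pp. 227–239, 2005.

[8] H.-K. Xu, "Iterative algorithms for nonlinear operators," *Journal of the London Mathematical Society*, vol. 66, pp. 240–256, 2002.

[9] P.-E. Maingé, "Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization," *Set-Valued Analysis*, vol. 16, pp. 899–912, 2008.

[10] K. Aoyama, Y. Kimura, and F. Kohsaka, "Strong convergence theorems for strongly relatively nonexpansive sequences and applications," arXiv:1202.1628, 2012.

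[11] K. Aoyama and F. Kohsaka, "Viscosity approximation process for a sequence of quasinonexpansive mappings," *Fixed Point Theory and Applications*, vol. 2014, article 17, 2014.

[12] K. Aoyama and M. Toyoda, "Approximation of common fixed points of strongly nonexpansive sequences in a Banach space," arXiv:1804.10757, 2018.

[13] S. Saejung and P. Yotkaew, "Approximation of zeros of inverse strongly monotone operators in Banach spaces," *Nonlinear Analysis*, vol. 75, pp. 742–750, 2012.

[14] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, 2017.

[15] P. Barros, R. Behling, V. Guigues, and L.-R. Santos, "New operator designs for Halpern iterations with explicit rates under Hölder error bounds," arXiv:2601.14451, 2026.

[16] T. Suzuki, "Moudafi's viscosity approximations with Meir–Keeler contractions," *Journal of Mathematical Analysis and Applications*, vol. 325, pp. 342–352, 2007.
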